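# Limits of Post-Hoc Calibration: Expected Excess Cross-Entropy of Frozen Linear Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc calibration is usually shown to do no harm to a trained classifier. We ask how much of the loss left by training it can recover. We consider a $K$-class linear softmax model with $d$ parameters in a convex set, fitted by cross-entropy on $n$ samples and calibrated on $n$ more. The model may be misspecified, and its features and parameters may be unbounded. Up to logarithmic factors, we determine the worst-case expected excess cross-entropy for three classes of calibrators. For calibrators that see only the logits, the rate is $\min\{K^{1/3}(d/n)^{2/3},\sqrt{d/n}\}$ when $d\gtrsim\log(nK)$. Probability bounding over a prescribed range attains this rate, whereas temperature scaling can have constant excess. For calibrators that see the input but only flatten the prediction, the rate is $\min\{Kd/n,\sqrt{d/n}\}$. For calibrators that see the input and keep every predicted label, it is $d/n$, which is optimal among all learning algorithms. We also show that keeping the whole class ranking costs at least order $\min\{\sqrt K\,d/n,\sqrt{d/n}\}$ for large $K$.

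## 1 Introduction

A common way to obtain reliable probabilities is to minimize cross-entropy, freeze the model, and adjust its outputs on a validation set. Temperature scaling (TS) [9] is the standard adjustment. Atarashi et al. [2] proposed **probability bounding** (PB), which instead learns hard lower and upper bounds on the outputs. For two classes, they proved that PB helps under a condition on the tails of the calibration curve. They also bounded its smooth calibration error in terms of an empirical post-processing gap.

These results leave open whether hard bounds achieve anything that TS cannot, and whether another calibrator would achieve more. Calibration error alone cannot settle this, because a constant prediction can be perfectly calibrated. We therefore compare the cross-entropy of the calibrated model with that of the *best model in the original class*.

This benchmark is demanding even for logistic regression, where no rule that outputs a model from the class attains the rate $d/n$ uniformly [10]. Known remedies replace the fitted model by a different predictor [7, 17, 18]. We show that the fitted model can be kept, and that the attainable rate depends on what the calibrator may see and what it must preserve.

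| Calibrators | Upper bound | Lower bound |
|---|---|---|
| TS | — | constant (for $K=d=2$) |
| Logit-only | $\min\{K^{1/3}\varepsilon^{2/3},\sqrt\varepsilon\}$ | same, if $d\gtrsim\log(nK)$ |
| Flattening | $\min\{K\varepsilon,\sqrt\varepsilon\}$ | same |
| Order-preserving | $\min\{K\varepsilon,\sqrt\varepsilon\}$ | $\min\{\sqrt K\varepsilon,\sqrt\varepsilon\}$, for large $K$ |
| Accuracy-preserving | $\varepsilon$ | same (classical) |

*Table 1: Worst-case expected excess cross-entropy for linear softmax models, for small $\varepsilon=d/n$. Constants and powers of $\log(nK)$ are omitted. The classes are defined in Section 2.*

Our contributions, all in the setting of Table 1, are the following.

- We give an excess-risk bound for PB that holds for every $K$ and needs no tail condition (Theorem 1).
- We introduce **disagreement lifting**, which brings the frozen model within logarithmic factors of the rate $d/n$ without changing any predicted label (Theorem 2).
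- We prove lower bounds that hold even if the calibrator knows the distribution (Theorem 3). When $d\gtrsim\log(nK)$, no function of the logits improves on the worst-case rate of PB by more than logarithmic factors.

**Notation.** We write $\Delta^K$ for the probability simplex and $\operatorname{clip}(u,a,b)=\max\{a,\min\{u,b\}\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n\ge5$, $K\ge2$, $d\ge1$, and
$$
L=\log(nK),\qquad \alpha=\frac1{nK},\qquad \rho=\frac{dL^3}{n}.
$$
All maps and selections are assumed measurable.

## 2 Problem Setting

**Classification problem.** A pair $(X,Y)\in\mathcal X\times[K]$ is drawn from an unknown distribution $\mathcal D$. The risk of $q:\mathcal X\to\Delta^K$ is $R(q)=\mathbb E_{\mathcal D}[-\log q_Y(X)]$. We observe independent samples $D_{\rm tr},D_{\rm val}\sim\mathcal D^n$. The symbol $\mathbb E$ without a subscript averages over both samples and a fresh test pair.

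**Baseline model.** A linear softmax model is
$$
p_\theta(x)=\operatorname{Softmax}(g_\theta(x)),\qquad g_\theta(x)=g_0(x)+\Phi(x)\theta,\qquad\theta\in\Theta .
$$
Here $\Theta\subseteq\mathbb R^d$ is convex, and $g_0(x)\in\mathbb R^K$ and $\Phi(x)\in\mathbb R^{K\times d}$ are arbitrary. Examples are multinomial logistic regression and a last layer trained on fixed features. We write $R(\theta)=R(p_\theta)$ and assume only that $R^*=\inf_\Theta R(\theta)$ is finite.

Let $\hat R$ be the empirical risk on $D_{\rm tr}$. The baseline is $p=p_{\hat\theta}$, where $\hat\theta\in\Theta$ comes from any fixed training rule satisfying
$$
\hat R(\hat\theta)\le\inf_{\Theta}\hat R(\theta)+1/n. \tag{1}
$$

**Post-hoc calibration methods.** A calibrator turns $p$ into a predictor $q$. Its *expected excess* is $\mathbb ER(q)-R^*$. We call it

- **logit-only** if $q(x)$ depends on $x$ only through $g_{\hat\theta}(x)$;
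- **flattening** if $p_i(x)\ge p_j(x)$ implies $1\le q_i(x)/q_j(x)\le p_i(x)/p_j(x)$;
- **order-preserving** if $p_i(x)\ge p_j(x)$ implies $q_i(x)\ge q_j(x)$, so that ties remain ties;
- **accuracy-preserving** if $q(x)$ and $p(x)$ have the same top class, with ties broken by index.

TS, Dirichlet calibration [14], and neural networks applied to the logits [19, 20] are logit-only.

PB with bounds $0\le a\le1/K\le b\le1$ applies the box-constrained softmax of [2]. Its optimality conditions give
$$
q^{a,b}_k(x)=\operatorname{clip}(\lambda(x)p_k(x),a,b), \tag{2}
$$
where $\lambda(x)>0$ is any scalar that makes the coordinates sum to one. PB with constant bounds is logit-only. It is flattening even when $a$ and $b$ depend on $x$.

## 3 Excess Risk of Probability Bounding

We fit the bounds on a restricted range. Put $t=(\rho/K)^{1/3}$ and $\bar a=et$.

- If $K\bar a\le1/2$, let $\mathcal G\subset[\alpha,\bar a]\times[1-K\bar a,1]$ be any fixed set of at most $(nK)^2$ pairs that contains $(\alpha,1)$ and $(\bar a,1)$.
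- Otherwise, let $\mathcal G=\{(\alpha,1)\}$.

Let $q_{\rm PB}$ minimize the validation cross-entropy of $q^{a,b}$ over $(a,b)\in\mathcal G$.

**Theorem 1.** *Assume $\rho\le1$. For every linear softmax model, every distribution, and every training rule satisfying (1),*
$$
\mathbb ER(q_{\rm PB})-R^*\le C\min\{K^{1/3}\rho^{2/3},\sqrt\rho\}.
$$

The exponent comes from a trade-off. On labels with predicted probability at least $t$, the loss has enough curvature to limit the estimation error to order $\rho/t$. The remaining labels can cause a larger error. However, a floor at $et$ gains one nat on each of them, at a normalization cost of order $Kt$. A fraction $t$ of this trade suffices to cancel the error, leaving $\rho/t+Kt^2$.

## 4 Disagreement Lifting

A constant floor is paid for on every input. With access to $x$, we can add probability only where the fit is unstable.

**Method.** Apply the training rule to $D_{\rm val}$ to obtain a second parameter $\theta'$. Define
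$$
\tilde p_{\theta,k}=\max\{p_{\theta,k},\alpha\},\qquad
\delta_k(\theta,\theta')=\Big(\sqrt{\tilde p_{\theta,k}}-\sqrt{\tilde p_{\theta',k}}\Big)^2,\qquad
H(\theta,\theta')=\sum_k\delta_k(\theta,\theta').
$$
These are functions of $x$. Fix $m\in[K]$, and let $T(x)$ contain the $m$ top classes of $p(x)$, with ties broken by index. Disagreement lifting (DL) outputs $q_{\rm DL}=r/\sum_kr_k$, where
$$
r_k=p_k+\alpha+\frac1{8(m+1)}
\begin{cases}H(\hat\theta,\theta'),&k\in T(x),\\ \delta_k(\hat\theta,\theta'),&k\notin T(x).\end{cases} \tag{3}
$$
It needs one additional convex fit. Given the two logit vectors, a prediction takes $O(K)$ operations.

**Theorem 2.** *For every linear softmax model, every distribution, and every training rule satisfying (1), DL leaves the first $m$ entries of the class ranking unchanged on every input, and*
$$
\mathbb ER(q_{\rm DL})-R^*\le C\,\frac{m\,d\log^3(nK)}{n}.
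$$

For $m=1$, DL is accuracy-preserving and its bound depends on $K$ only logarithmically. No learning algorithm improves on order $d/n$, by the classical lower bound for estimating $d$ independent Bernoulli parameters. Hence keeping the labels of the frozen model costs at most logarithmic factors in the worst-case expected excess.

For $m=K$, DL mixes $p(x)$ with the uniform distribution, using an instance-dependent weight, so it is flattening. Together with Theorem 1, this gives the flattening and order-preserving upper bounds in Table 1.

**Remark.** Theorem 2 has no distribution-free high-probability counterpart. Take the binary logit $\theta x$ with $\Theta=[-1,1]$. Let $(X,Y)=(n,0)$ with probability $1/(20n)$, and $(X,Y)=(1,1)$ otherwise. With probability above $0.04$ the training set contains the rare point, and then the exact minimizer is negative. On this event every accuracy-preserving calibrator has risk above $0.68$, whereas $R(1)<0.38$.

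## 5 Lower Bounds

In this section the calibrator may depend arbitrarily on the data and on $\mathcal D$. Additional validation samples therefore cannot help it.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds whenever $n\ge Cd$. In each case below, there exist a linear softmax model with compact $\Theta$ and a distribution for which the stated bound holds for every exact empirical risk minimizer $\hat\theta$.*

*(a) If $d\ge C\log(nK)$, every logit-only calibrator has expected excess at least*
$$c\min\{K^{1/3}(d/n)^{2/3},\sqrt{d/n}\}.$$

*(b) Every flattening calibrator has expected excess at least*
$$c\min\{Kd/n,\sqrt{d/n}\}.$$

*(c) If $K\ge C$, every order-preserving calibrator has expected excess at least*
$$c\min\{\sqrt K\,d/n,\sqrt{d/n}\}.$$

*(d) If $K=d=2$, TS has expected excess at least $1/6$.*

In (a), the fitted model is with high probability *perfectly calibrated*, given its entire logit vector. No function of the logits can then reduce its risk, although DL removes all but $O(\rho)$ of its expected excess.

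Part (c) separates preserving the accuracy from preserving the ranking. When $K\ge n/d$, the first is compatible with the rate $d/n$ up to logarithms, while the second forces the rate $\sqrt{d/n}$.

## 6 Related Work

### 6.1 Guarantees for Post-Hoc Calibration

Błasiok et al. [4] related calibration error to the loss reduction available from post-processing, and the analysis in [2] builds on that relation. Recalibration results such as [3, 8, 11] control calibration error while approximately retaining the loss of the input predictor. Our benchmark is the best model of the class from which that predictor was trained. Order-preserving and accuracy-preserving calibrators were developed in [19, 20, 22], and [22] includes mixing with the uniform distribution.

The idea of moderating confidence according to parameter uncertainty goes back to MacKay [16]. Jiang et al. [13] used disagreement between two fits to estimate test error.

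### 6.2 Improper Logistic Regression

Hazan et al. [10] proved slow rates for proper logistic regression. Our lower bounds use their mechanism of low curvature at unlikely labels, and additionally prevent the calibrator from exploiting those labels.

Foster et al. [7] obtained fast rates by aggregation, with logarithmic dependence on a norm bound. Faster algorithms with norm-dependent guarantees appear in [1, 6, 12]. The estimator of Mourtada and Gaïffas [17] is closest in spirit to DL: it raises each class probability by refitting with a virtual sample. Its bound for logistic regression also depends on norms.

Qian et al. [18] obtained expected excess $O(d\log n/n)$ for two classes without boundedness assumptions. Their procedure takes time exponential in $d$ in the worst case. Theorem 2 has two more logarithmic factors, but it covers every $K$, uses only convex fits, and keeps the labels of the baseline. Lemma 2 below is a variant of offset symmetrization [15, 21].

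## 7 Conclusion

For linear softmax models, we determined up to logarithmic factors the worst-case expected excess cross-entropy of flattening calibrators, of accuracy-preserving calibrators, and, when $d\gtrsim\log(nK)$, of logit-only calibrators. PB attains the last of these rates.

Two gaps remain. For general order-preserving calibrators, the factor multiplying $d/n$ lies between $\sqrt K$ and $K$. For logit-only calibrators, we have no matching lower bound when $d$ is below order $\log(nK)$. Our upper bounds use convexity and do not cover networks trained end to end.

## A Proofs

### A.1 Preliminary

Let $h_{\theta,k}(x)=\log\tilde p_{\theta,k}(x)\in[-L,0]$, and write $h_\theta=h_{\theta,Y}(X)$. Let $\phi(u)=\min\{u^2,1\}$, and let $\hat{\mathbb E}$ denote the average over $D_{\rm tr}$. Since $1-e^{-|u|/2}\ge\min\{|u|,1\}/3$, we have
$$
\delta_k(\theta,\theta')\ge\tfrac19\max\{\tilde p_{\theta,k},\tilde p_{\theta',k}\}\,\phi(h_{\theta,k}-h_{\theta',k}). \tag{4}
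$$

We first show that the floor $\alpha$ makes the covering number independent of all norms.

**Lemma 1.** *Given $2n$ inputs, $\Theta$ can be partitioned into at most $e^{4dL}$ cells such that, within each cell, every $h_{\theta,k}$ varies by at most $1/n$ at each of these inputs.*

*Proof.* Let $M=\lceil L\rceil+1\le nK$. For each input, each pair $j,k$, and each multiple $\tau$ of $1/(2n)$ in $[-M,M]$, record whether $g_{\theta,j}-g_{\theta,k}>\tau$. This gives $Q\le2nK^2(4nM+1)$ affine inequalities in $\theta$, and $Q+1\le(nK)^4$. By Sauer's lemma, they have at most $(Q+1)^d$ truth patterns. These patterns define the cells.

Fix an input, a class $k$, and $\theta,\theta'$ in one cell. If some difference $g_j-g_k$ exceeds $M$, then $h_{\theta,k}=h_{\theta',k}=-L$. Otherwise, each difference is either at most $-M$ for both parameters or changes by at most $1/(2n)$. Since $1/p_{\theta,k}=\sum_je^{g_{\theta,j}-g_{\theta,k}}\ge1$ and $Ke^{-M}\le1/(2n)$,
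$$
\frac1{p_{\theta',k}}\le\frac{e^{1/(2n)}}{p_{\theta,k}}+\frac1{2n}\le\frac{e^{1/n}}{p_{\theta,k}}.
$$
The same holds with $\theta$ and $\theta'$ exchanged. Truncating the logarithms at $-L$ does not increase their difference. ∎

**Lemma 2.** *Let $U_\theta,V_\theta$ be bounded functions of $z=(x,y)$. Suppose that replacing $\theta$ by $\theta'$ changes each of them by at most $3\max_k|h_{\theta,k}(x)-h_{\theta',k}(x)|$. Suppose also that $(U_\theta+V_\theta)^2\le A(V_\theta-U_\theta)$ pointwise, for some $A>0$. Then*
$$
\mathbb E\sup_\theta\big[\hat{\mathbb E}U_\theta-\mathbb E_{\mathcal D}V_\theta\big]\le\frac{2AdL+6}{n}.
$$

*Proof.* With an independent sample $(Z_i')$, the left side is at most
$$
\frac1n\,\mathbb E\sup_\theta\sum_i\big[U_\theta(Z_i)-V_\theta(Z_i')\big].
$$
This expectation is unchanged if each pair $(Z_i,Z_i')$ is swapped independently with probability $1/2$. Condition on the $2n$ points. Replacing $\theta$ by a representative of its cell in Lemma 1 changes the sum by at most $6$.

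Fix a representative, and put $F=U+V$ and $G=V-U$. With a uniform random sign $\epsilon_i$, the $i$-th term is
$$
-\tfrac12\big(G(Z_i)+G(Z_i')\big)+\tfrac{\epsilon_i}2\big(F(Z_i)-F(Z_i')\big).
$$
By $\cosh u\le e^{u^2/2}$ and $F^2\le AG$, its log moment generating function at $\lambda$ is at most
$$
\big(-\lambda/2+\lambda^2A/4\big)\big(G(Z_i)+G(Z_i')\big).
$$
This vanishes at $\lambda=2/A$. Hence the expected maximum over the representatives is at most $4dL/\lambda=2AdL$. ∎

Both upper bounds follow from the next inequality.

**Lemma 3.** *Let $\theta_0\in\Theta$ have finite risk, let $\theta'\in\Theta$ be independent of $(D_{\rm tr},\hat\theta)$, and let $0<\eta\le1$. Then*
$$
\mathbb E[-h_{\hat\theta}]+\tfrac12\mathbb EH(\hat\theta,\theta_0)\le R(\theta_0)+\eta\,\mathbb E\phi(h_{\hat\theta}-h_{\theta'})+\frac{26\rho}{\eta}.
$$

*Proof.* Condition on $\theta'$, and apply Lemma 2 with $U=h_\theta-h_{\theta'}$ and $V=U+\eta\phi(U)$. We may take $A=9L^2/\eta$, because $(U+V)^2\le9U^2\le9L^2\phi(U)$. The training and test averages of $h_{\theta'}$ have the same expectation, and $-\hat{\mathbb E}h_{\hat\theta}\le\hat R(\hat\theta)$. Therefore
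$$
\mathbb E[-h_{\hat\theta}]\le\mathbb E\hat R(\hat\theta)+\eta\,\mathbb E\phi(h_{\hat\theta}-h_{\theta'})+\frac{18\rho}\eta+\frac6n. \tag{5}
$$

Next, the prediction at $(\hat\theta+\theta_0)/2\in\Theta$ is proportional to $\sqrt{p_{\hat\theta,k}p_{\theta_0,k}}$. Its loss is thus the average of the two losses plus
$$
\log\sum_k\sqrt{p_{\hat\theta,k}p_{\theta_0,k}}\le-\tfrac12\sum_k\big(\sqrt{p_{\hat\theta,k}}-\sqrt{p_{\theta_0,k}}\big)^2\le-\tfrac12H(\hat\theta,\theta_0).
$$
Comparing $\hat\theta$ with this midpoint in (1) gives
$$
\hat R(\hat\theta)+\hat{\mathbb E}H(\hat\theta,\theta_0)\le\hat R(\theta_0)+2/n. \tag{6}
$$

Finally, $\sum_k\tilde p_{\theta,k}\le1+1/n$, so $H=H(\theta,\theta_0)\le5/2$. As a function of $(h_{\theta,k})_k$, its gradient has $\ell_1$ norm at most $5/2$ on the convex set $\{\sum_ke^{h_k}\le1+1/n\}$. Lemma 2 with $U=-H$, $V=-H/2$, and $A=12$ yields
$$
\tfrac12\mathbb EH(\hat\theta,\theta_0)\le\mathbb E\hat{\mathbb E}H(\hat\theta,\theta_0)+\frac{24dL+6}n. \tag{7}
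$$
Add (5), (7), and the expectation of (6). Since $L>2$, we have $(24dL+14)/n\le8\rho$, and the claim follows. ∎

### A.2 Proof of Theorem 1

The sum of the coordinates in (2) is continuous and nondecreasing in $\lambda$, and it is at most one at $\lambda=1-Ka$. We may therefore take $\lambda\ge1-Ka$, which gives
$$
q_k^{a,b}\ge\operatorname{clip}\big((1-Ka)p_k,a,b\big). \tag{8}
$$
In particular, $\log q_Y^{\alpha,1}\ge h_{\hat\theta}-2/n$.

**The case $K\bar a>1/2$.** Lemma 3 with $\theta'=\theta_0$ and $\eta=\sqrt\rho$, together with $\phi\le1$, bounds the expected excess by $C\sqrt\rho$. Here $K^2\rho=(Kt)^3>(2e)^{-3}$, so also $\sqrt\rho\le CK^{1/3}\rho^{2/3}$.

**The case $K\bar a\le1/2$.** Write $P=\tilde p_{\hat\theta,Y}(X)$ and $s=\mathbb P(P<t)$. By (4),
$$
\phi(h_{\hat\theta}-h_{\theta_0})\le\frac9tH(\hat\theta,\theta_0)+\mathbf 1\{P<t\}.
$$
Use Lemma 3 with $\theta'=\theta_0$ and $\eta=t/18$. The terms involving $H$ cancel. Taking the infimum over $\theta_0$ gives
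$$
\mathbb E[-\log P]\le R^*+\frac{ts}{18}+\frac{C\rho}t. \tag{9}
$$

It remains to show that fitting the bounds recovers the term $ts/18$. Put
$$
\gamma=-\log(1-K\bar a)\le2eKt,\qquad W_{a,b}=\log(q_Y^{a,b}/P)+\gamma .
$$
By (8), $0\le W_{a,b}\le2L$ for all $(a,b)\in\mathcal G$, and
$$
W_{\alpha,1}\ge\gamma-2/n,\qquad W_{\bar a,1}\ge\mathbf 1\{P<t\}.
$$
Let $\hat\mu$ and $\mu$ be the validation mean and the population mean of $W$ at the selected pair. This pair maximizes the validation mean. Comparing it with the two pairs above, with weights $1-t$ and $t$, we obtain
$$
\mathbb E\hat\mu\ge(1-t)(\gamma-2/n)+ts .
$$

Now condition on $\hat\theta$, and set $\kappa=t/(2L)$. For every fixed pair, $e^{\kappa W}\le1+(1+t)\kappa W$, so
$$
\mathbb E_{\mathcal D}\exp\big(\kappa[W-(1+t)\mathbb E_{\mathcal D}W]\big)\le1.
$$
Bounding the maximum over $\mathcal G$ by a sum of exponentials gives
$$
\mathbb E[\hat\mu-(1+t)\mu]\le\frac{\log|\mathcal G|}{\kappa n}\le\frac{2\rho}t .
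$$
Combining the two estimates and using $1\le1+t\le2$,
$$
\mathbb E\mu-\gamma\ge\frac{ts}2-2t\gamma-\frac2n-\frac{2\rho}t .
$$
Since $\mathbb ER(q_{\rm PB})=\mathbb E[-\log P]-(\mathbb E\mu-\gamma)$, inequality (9) bounds the expected excess by $C(\rho/t+Kt^2)\le CK^{1/3}\rho^{2/3}$. In this case $K^2\rho\le1$, so $K^{1/3}\rho^{2/3}\le\sqrt\rho$. ∎

### A.3 Proof of Theorem 2

For $k\in T(x)$ and any $j$, (3) gives $r_k-r_j\ge p_k-p_j$, with equality if $j\in T(x)$. Thus the first $m$ entries of the ranking are unchanged.

Let $\beta=1/(8(m+1))$. By (3) and (4),
$$
r_Y\ge\tilde p_{\hat\theta,Y}+\beta\delta_Y(\hat\theta,\theta')\ge\tilde p_{\hat\theta,Y}\Big(1+\frac\beta9\phi(h_{\hat\theta}-h_{\theta'})\Big).
$$
Hence $\log r_Y\ge h_{\hat\theta}+(\beta/18)\,\phi(h_{\hat\theta}-h_{\theta'})$. The normalizer satisfies
$$
\log\sum_kr_k\le\frac1n+\frac18H(\hat\theta,\theta').
$$
Fix $\theta_0$ with finite risk. Since $H$ is a squared Euclidean distance and $\hat\theta,\theta'$ are identically distributed, $\mathbb EH(\hat\theta,\theta')\le4\,\mathbb EH(\hat\theta,\theta_0)$. Consequently,
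$$
\mathbb ER(q_{\rm DL})\le\mathbb E[-h_{\hat\theta}]+\tfrac12\mathbb EH(\hat\theta,\theta_0)-\frac\beta{18}\mathbb E\phi(h_{\hat\theta}-h_{\theta'})+\frac1n .
$$
By Lemma 3 with $\eta=\beta/18$, the right side is at most $R(\theta_0)+Cm\rho$. Take the infimum over $\theta_0$. ∎

### A.4 Proof of Theorem 3

Write $\nu=n/d$, which we may assume exceeds any given absolute constant. Symbols introduced in each part are local to that part.

#### A.4.1 Logit-only calibrators

**Construction.** For a small absolute constant $c_0\le1/4$, set
$$
k=\min\{K-1,\lfloor\sqrt\nu\rfloor\},\qquad t=c_0(k\nu)^{-1/3},\qquad s=kt\le c_0 .
$$
Each label $j\le k$ has probability $t$, and the other labels share the mass $1-s$ equally. Let $J=Y$ if $Y\le k$, and $J=0$ otherwise. Independently draw $V\sim N(0,I_d)$ and $W_1,\dots,W_k\sim N(-1,1)$, and set $X=(J,V,W)$.

Let $\Theta$ be the Euclidean unit ball, and define
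$$
g_{\theta,j}(X)=\begin{cases}\theta^\top V,&j=J,\\ W_j,&j\le k,\ j\ne J,\\[2pt] \log\dfrac{1-s}{(K-k)\,t\sqrt e},&j>k.\end{cases}
$$

**Every unit vector gives a calibrated model.** If $\|\theta\|=1$, then $\theta^\top V\sim N(0,1)$. The density ratio of $N(0,1)$ to $N(-1,1)$ at $u$ is $\sqrt e\,e^u$. By Bayes' rule, $\mathbb P(Y=j\mid g_\theta(X))$ is proportional to $t\sqrt e\,e^{g_{\theta,j}}$ for $j\le k$, and to $(1-s)/(K-k)$ for $j>k$. This distribution is exactly $p_\theta(X)$. Therefore no function of $g_\theta(X)$ has risk below $R(\theta)$. In particular, $R(\theta)\le\log K$.

**Every unit vector is suboptimal.** The loss depends on $\theta$ only when $Y\le k$. It then equals $-\theta^\top V+\log(A+e^{\theta^\top V})$, where
$$
A=\sum_{j\le k,\ j\ne Y}e^{W_j}+\frac{1-s}{t\sqrt e}.
$$
We have $A\ge1/(4t)\ge1$ and $\mathbb EA=(1-t)/(t\sqrt e)\le1/t$. Let $\xi\sim N(0,1)$ be independent of $A$. For $\|\theta\|=1$, the symmetry of $\xi$ and Jensen's inequality in $A$ give
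$$
\begin{aligned}
R(\theta)-R(0)&=\frac s2\,\mathbb E\log\Big(1+\frac{2A(\cosh\xi-1)}{(A+1)^2}\Big)\\
&\ge\frac s2\,\mathbb E\log\Big(1+\frac{\xi^2}{4A}\Big)\ge\frac s2\,\mathbb E\log\Big(1+\frac{t\xi^2}4\Big)\ge\frac{st}{30}.
\end{aligned} \tag{10}
$$

**The minimizer is a unit vector with high probability.** Index the training examples with $Y\le k$ by $i=1,\dots,N$, and put $G=\sum_iV_i$. Up to a constant, the total training loss is
$$
F(\theta)=-\theta^\top G+\sum_i\log\big(1+e^{\theta^\top V_i}/A_i\big).
$$
Since $ns\ge c_0d\nu^{2/3}\ge8d$, binomial and chi-squared tail bounds show that
$$
ns/2\le N\le2ns,\qquad\tfrac12\sqrt{Nd}\le\|G\|\le2\sqrt{Nd} \tag{11}
$$
with probability at least $1-4e^{-cd}$. Condition on $N$ and $G$ satisfying (11), and define
$$
u=G/\|G\|,\qquad Q=\sum_i\log\big(1+4t\,e^{2u^\top V_i}\big).
$$
If $\|\hat\theta\|<1$, then $\hat\theta$ minimizes the convex function $F$ over all of $\mathbb R^d$. In that case
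$$
-\|G\|\le F(\hat\theta)\le F(2u)\le-2\|G\|+Q,
$$
and so $Q\ge\sqrt{Nd}/2$.

Conditionally, $(u^\top V_i)_i$ has the law of $(\|G\|/N+\xi_i-\bar\xi)_i$, where the $\xi_i$ are independent standard normals with average $\bar\xi$. By (11), $\|G\|/N\le1$ and $t^2N\le2c_0^3d$. Thus the conditional mean of $Q$ is at most $4e^4tN\le\sqrt{Nd}/4$, provided $c_0$ is small enough.

Moreover, $Q$ is $2\sqrt N$-Lipschitz in $(\xi_i)$. A $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $v$ with probability at most $e^{-v^2/(2B^2)}$ [5]. So $Q\ge\sqrt{Nd}/2$ has conditional probability at most $e^{-d/128}$. Altogether, $\zeta:=\mathbb P(\|\hat\theta\|<1)\le5e^{-cd}$.

**Conclusion.** We have $R^*\le R(0)\le\log K$, and risks are nonnegative. By (10), every logit-only calibrator has expected excess at least
$$
(1-\zeta)\,st/30-\zeta\log K.
$$
Here $st=c_0^2k^{1/3}\nu^{-2/3}\ge c_0^2/n$. For $d\ge C\log(nK)$, the bound is at least $st/100$. Substituting the value of $k$ proves (a). ∎

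#### A.4.2 Flattening calibrators

Let $k=\min\{K-1,\lfloor\sqrt\nu\rfloor\}$ and $\Theta=[-1,1]^d$. Let $X=(j,v)$ be uniform on $[d]\times\{\pm1\}$, and let $Y=1$ always. Class $1$ has logit $1+v\theta_j+\log((K-1)/k)\ge0$, and every other class has logit $0$.

Class $1$ is a top class, so every flattening calibrator satisfies $q_1\le p_1$. Hence $R(q)\ge R(\hat\theta)$. The loss is $-1-v\theta_j+\log(k+e^{1+v\theta_j})$, which gives
$$
R(\theta)-R(0)=\frac1{2d}\sum_j\log\Big(1+\frac{2ke(\cosh\theta_j-1)}{(k+e)^2}\Big)\ge\frac c{kd}\sum_j\theta_j^2. \tag{12}
$$

Fix $j$. Let $N$ be the number of training inputs with index $j$, and let $S$ be the sum of their signs. The derivative of their total loss at $\theta_j=0$ is $-Sk/(k+e)$, and its second derivative is at most $e^2N/k$ on $[-1,1]$. Therefore, when $N\ge1$,
$$
|\hat\theta_j|\ge\min\Big\{1,\frac{k|S|}{4e^2N}\Big\}.
$$
Since $\mathbb ES^2=\nu$ and $\mathbb ES^4\le4\nu^2$, the Paley–Zygmund inequality gives $\mathbb P(S^2\ge\nu/2)\ge1/16$. Markov's inequality gives $\mathbb P(N>32\nu)\le1/32$. As $k\le\sqrt\nu$, it follows that $\mathbb E\hat\theta_j^2\ge ck^2/\nu$. By (12), the expected excess is at least $ck/\nu$, which proves (b). ∎

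#### A.4.3 Order-preserving calibrators

**Construction.** Set
$$
k=\lfloor\min\{K-5,\nu\}/2\rfloor,\qquad t=\frac1{20\nu},\qquad r=\frac{kt}4,\qquad\omega=\frac{t\sqrt k}2 .
$$
We may assume that $k$ exceeds any given absolute constant. Let $X$ be uniform on $[d]$, and let $\Theta=[0,1]^d$. At input $j$, write $u=\theta_j$ and divide the classes into five groups.

| Group | Number of classes | Exponentiated logit of each class |
|---|---|---|
| A | $3$ | $te^u$ |
| B | $1$ | $te^{1-u}$ |
| High | $k$ | $te$ |
| Low | $k$ | $t$ |
| Rest | $K-2k-4$ | $1/(K-2k-4)$ |

The softmax normalizer satisfies $1\le Z(u)\le2$ and $0<Z'(u)<9t$.

The label distribution is the same at every input. Give group A total mass $r+\omega$ and group B mass $r$. Distribute the remaining mass so that the three blocks A∪Low, B∪High, and Rest have exactly their model masses at $u=0$. This is possible because $r+\omega\le kt/2$.

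The conditional risk at input $j$ is $R_j(u)=\log Z(u)-\omega u+\text{const}$. For large $k$ it is decreasing, and $R_j(0)-R_j(1)\ge\omega/2$.

**The fitted parameter.** Let $N$ count the training examples at input $j$, and let $N_A,N_B$ count those among them with labels in A and B. The event $E=\{1\le N\le2\nu\}$ fails with probability at most $2e^{-\nu/3}$.

The derivative of the training loss in $u$ is $NZ'/Z-(N_A-N_B)$. On $E$, the first term lies in $(0,1)$ and the second is an integer. Hence $\hat\theta_j=0$ if $N_A\le N_B$, and $\hat\theta_j=1$ otherwise.

If A and B both had mass $r+\omega/2$ at input $j$, then $N_A\le N_B$ would have probability at least $1/2$. The Kullback–Leibler (KL) divergence of the actual sample law from that one is at most $\nu\omega^2/(2r)=1/40$. By Pinsker's inequality, $\mathbb P(N_A\le N_B)\ge1/3$.

**The gain from calibration.** Partition the classes into blocks on which the fitted logits are constant. An order-preserving calibrator is constant on each block. Its reduction in conditional risk is therefore at most the KL divergence of the true block masses from the model block masses. There are three cases.

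- If $\hat\theta_j=0$, the divergence is zero by construction.
- If $\hat\theta_j=1$, use the blocks A∪High, B∪Low, and Rest. Their true and model masses differ by at most $\omega+Ct$, and each model mass is at least $kt/2$. Bounding KL by the chi-squared divergence gives $C(\omega+t)^2/(kt)\le Ct$.
- For any $\hat\theta_j$, each of the five groups has model mass at least $t/2$. The divergence is then at most $\log(2/t)$.

Thus the expected excess at each input is at least
$$
\Big(\frac13-2e^{-\nu/3}\Big)\frac\omega2-Ct-2e^{-\nu/3}\log\frac2t\ \ge\ \frac{c\sqrt k}{\nu}
$$
for large $k$ and $\nu$. Averaging over the inputs proves (c). ∎

#### A.4.4 Temperature scaling

Assume $n\ge10$. Use the binary logit $\theta^\top x$ with $\Theta=[-1,1]^2$, and let the label always be positive. The loss at logit $u$ is $\ell(u)=\log(1+e^{-u})$.

Put $\pi=1/(100n)$ and $\Lambda=(1-\pi)/\pi$. The input is $(0,\Lambda)$ with probability $\pi$. Otherwise it is $(1,0)$ or $(0,-1)$, with equal probabilities.

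With probability at least $1-n\pi-2^{1-n}\ge0.988$, the training set contains both common inputs and not the rare one. Then $\hat\theta=(1,-1)$, and the risk at inverse temperature $\beta$ is
$$
(1-\pi)\,\ell(\beta)+\pi\,\ell(-\beta\Lambda).
$$
This function is convex and has zero derivative at $\beta=0$, so it is at least $\log2$. On the other hand,
$$
R^*\le R\big((1,0)\big)=\log2-\frac{1-\pi}2\big(\log2-\ell(1)\big)\le\log2-0.189 .
$$
The expected excess is therefore at least $0.988\log2-(\log2-0.189)>1/6$, which proves (d). ∎
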